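# A Short Proof of the Sensitivity Bound for the Subspace Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace predictor forecasts the output of a linear time-invariant (LTI) system from a subspace of trajectories. For an observable system and an exact initial trajectory at least as long as the system order, Jin and Coulson bounded the error caused by replacing the true subspace with a nearby one of the same dimension. We give a short, self-contained proof of their theorem. It projects the true trajectory onto the estimated subspace, where the estimated predictor is exact, and so needs neither a perturbation theorem for pseudoinverses nor an alignment of bases. The same argument gives a smaller constant and an admissible perturbation radius that is larger by a factor of $2\sqrt2$. A scalar example shows that this radius cannot be increased in general.

## I. Introduction

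Many data-driven control methods represent an LTI system by the subspace of its finite-length trajectories. Given a recent input-output record and a planned input, the subspace predictor [1] fits an element of this subspace to the known signals and returns its future output. Since the subspace is usually estimated, one needs to know how an error in it affects the forecast.

Kaviani, Markovsky and Ossareh [2] treat this question for additive noise in data matrices, and Padoan et al. [3] measure uncertainty by the gap between behaviors. Jin and Coulson [4, Theorem 1] prove a prediction error bound that is linear in the chordal distance between the true and estimated behaviors. Their proof, the only one known to us, compares the two predictor matrices factor by factor. It uses QR factorizations to change bases and bound a singular value, solves an orthogonal Procrustes problem to align the bases, and then applies Weyl's inequality and a perturbation theorem for pseudoinverses [5, Theorem 3.3].

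Our contribution is a proof of that theorem, under the same hypotheses, that uses none of these tools. The hypotheses guarantee that the known signals belong to a true trajectory, and it is enough to follow this one vector. The vector lies close to the estimated subspace, and the estimated predictor makes no error on that subspace. Only the small component orthogonal to the estimate therefore contributes to the error.

This principle is the classical quasi-optimality argument for projections. It is used in sampling theory [6, Corollary 3.5] and in empirical interpolation [7], where Saibaba [8] studies perturbed bases through principal angles. In trajectory prediction, De Persis and Tesi [9, Proposition 1] bound the error for autonomous systems in terms of the distance from the target trajectory to the span of a library. What we add is the observation that the principle yields the whole of [4, Theorem 1], with its explicit system-theoretic constant, in a few lines.

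Section II sets up the problem. Section III states and proves the bound (Theorem 1) and records two refinements. Section IV examines sharpness on an example.

*Notation:* We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $(a,b)$ for stacked vectors. The Moore–Penrose inverse of $M$ is $M^\dagger$, so $MM^\dagger$ is the orthogonal projector onto $\operatorname{im}M$. Subspaces are set in boldface. Let $U,\hat U$ be orthonormal bases of $r$-dimensional subspaces $\mathbf U,\hat{\mathbf U}$. The singular values of $\hat U^\top U$ are the cosines of the principal angles $\theta_1,\dots,\theta_r$, and the chordal distance $d$ is given by

$$
d(\mathbf U,\hat{\mathbf U})^2=\sum_{i=1}^r\sin^2\theta_i=r-\|\hat U^\top U\|_F^2. \tag{1}
$$

## II. Problem Statement

We study the observable system

$$
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t), \tag{2}
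$$

with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. Its *restricted behavior* $\mathcal B_{[0,k-1]}$ is the subspace of all vectors $(u(0),\dots,u(k-1),y(0),\dots,y(k-1))$ that (2) generates from some initial state.

Fix positive integers $T_{\rm ini},T_{\rm f}$, and set $L=T_{\rm ini}+T_{\rm f}$ and $q=(m+p)L$. Split each $w\in\mathbb R^q$ as $w=(u_{\rm p},u_{\rm f},y_{\rm p},y_{\rm f})$, where the past blocks cover the first $T_{\rm ini}$ time steps and the future blocks cover the remaining $T_{\rm f}$. The coordinate selections

$$
\Pi w=(u_{\rm p},u_{\rm f},y_{\rm p}),\qquad \Pi_{\rm f}w=y_{\rm f}
$$

extract the known part and the part to be predicted. Both have norm one.

**Definition 1.** For a matrix $X$ with $q$ rows and a vector $b=(u_{\rm ini},u,y_{\rm ini})$, the *subspace predictor* is

$$
\mathcal S(X,b)=\Pi_{\rm f}X(\Pi X)^\dagger b .
$$

For a subspace $\mathbf V\subset\mathbb R^q$, we put $\mathcal S(\mathbf V,b)=\mathcal S(X,b)$, where $X$ is an orthonormal basis of $\mathbf V$.

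The vector $\mathcal S(\mathbf V,b)$ is denoted $y^{\rm pred}_{[0,T_{\rm f}-1]}(\mathbf V)$ in [4]. For the subspaces in our results, Lemma 1 will show that every spanning matrix gives the same prediction, including a Hankel matrix with redundant columns.

**Problem 1** ([4]). Given $\mathbf U=\mathcal B_{[0,L-1]}$ and an estimate $\hat{\mathbf U}$ of the same dimension, bound $\|\mathcal S(\hat{\mathbf U},b)-\mathcal S(\mathbf U,b)\|$ in terms of $d(\mathbf U,\hat{\mathbf U})$.

## III. Prediction Error Bound

Let $\Phi_k$ be the *trajectory generation matrix*, which maps an initial state and $k$ inputs to the resulting trajectory of (2):

$$
\Phi_k=\begin{bmatrix}0&I_{mk}\\ \mathcal O_k&\mathcal T_k\end{bmatrix}.
$$

Here $\mathcal O_k$ stacks $C,CA,\dots,CA^{k-1}$, and $\mathcal T_k$ is the block lower triangular Toeplitz matrix with first block column $D,CB,\dots,CA^{k-2}B$. By construction, $\operatorname{im}\Phi_k=\mathcal B_{[0,k-1]}$.

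**Theorem 1.** *For system (2), let $T_{\rm ini}\ge n$ and $\sigma_{\min}(\Phi_{T_{\rm ini}})\ge\beta>0$. Put $\alpha=\sigma_{\max}(\Phi_L)$ and $\gamma=\min(1,\beta)/\alpha$. Let $b=(u_{\rm ini},u,y_{\rm ini})$, where $(u_{\rm ini},y_{\rm ini})\in\mathcal B_{[0,T_{\rm ini}-1]}$ and $u\in\mathbb R^{mT_{\rm f}}$. Let $\mathbf U=\mathcal B_{[0,L-1]}$, let $\hat{\mathbf U}\subset\mathbb R^q$ be any subspace of the same dimension, and write $\kappa=d(\mathbf U,\hat{\mathbf U})$. If $\kappa<\gamma$, then*

$$
\|\mathcal S(\hat{\mathbf U},b)-\mathcal S(\mathbf U,b)\|\le\Big(1+\frac1{\gamma-\kappa}\Big)\frac{\kappa}{\gamma}\,\|b\|. \tag{3}
$$

*In particular, if $\kappa\le\gamma/(2\sqrt2)$, then*

$$
\|\mathcal S(\hat{\mathbf U},b)-\mathcal S(\mathbf U,b)\|\le\Big(\frac{2(1+\sqrt5)}{\gamma^2}+\frac1\gamma\Big)\sqrt2\,\kappa\,\|b\|. \tag{4}
$$

The last assertion is exactly [4, Theorem 1]. The proof needs one elementary fact about least squares.

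### A. Recovering a trajectory from its known part

Say that a subspace $\mathbf V\subset\mathbb R^q$ has *margin* $s>0$ if $\|\Pi v\|\ge s\|v\|$ for all $v\in\mathbf V$.

**Lemma 1.** *If $\mathbf V=\operatorname{im}X$ has margin $s$, then $R=X(\Pi X)^\dagger$ depends only on $\mathbf V$ and satisfies*

$$
R\Pi v=v\quad\text{for all }v\in\mathbf V,\qquad \|R\|\le 1/s .
$$

*Proof.* The map $\Pi$ is injective on $\mathbf V$, and $\Pi R=(\Pi X)(\Pi X)^\dagger$ is the orthogonal projector onto $\Pi\mathbf V$. Hence $Rc$ is the unique element of $\mathbf V$ whose known part is the orthogonal projection of $c$ onto $\Pi\mathbf V$. This description does not involve $X$, and it gives both $R\Pi v=v$ and $s\|Rc\|\le\|\Pi Rc\|\le\|c\|$. ∎

For $\Pi X$ of full column rank, independence of the representation is [4, Proposition 1].

### B. Proof of Theorem 1

*Step 1: $\mathbf U$ has margin $\gamma$.* Write $w\in\mathbf U$ as $w=\Phi_Lz$ with $z=(x,u_{\rm p},u_{\rm f})$. Its past is $(u_{\rm p},y_{\rm p})=\Phi_{T_{\rm ini}}(x,u_{\rm p})$, and $\Phi_{T_{\rm ini}}$ has at least as many rows as columns because $T_{\rm ini}\ge n$. Therefore

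$$
\|\Pi w\|^2=\|\Phi_{T_{\rm ini}}(x,u_{\rm p})\|^2+\|u_{\rm f}\|^2\ge\min(1,\beta)^2\|z\|^2\ge\gamma^2\|w\|^2 .
$$

*Step 2: $\hat{\mathbf U}$ has margin $\gamma-\kappa$.* Take any orthonormal bases $U,\hat U$, and let $\hat P=\hat U\hat U^\top$ be the orthogonal projector onto $\hat{\mathbf U}$. By Pythagoras and (1), $\|U-\hat PU\|_F=\kappa$. Thus every $w\in\mathbf U$ satisfies

$$
\|w-\hat Pw\|\le\kappa\|w\|, \tag{5}
$$

and consequently

$$
\|\Pi\hat Pw\|\ge\|\Pi w\|-\|w-\hat Pw\|\ge(\gamma-\kappa)\|w\|\ge(\gamma-\kappa)\|\hat Pw\| .
$$

The lower bound $(\gamma-\kappa)\|w\|$ shows that $\hat P$ is injective on $\mathbf U$. Since the dimensions agree, every element of $\hat{\mathbf U}$ is of the form $\hat Pw$ with $w\in\mathbf U$, and the claim follows.

*Step 3: the error.* Continuing the initial trajectory with the input $u$ gives $w\in\mathbf U$ with $\Pi w=b$. By Step 1 and Lemma 1, $\|w\|\le\|b\|/\gamma$ and $\mathcal S(\mathbf U,b)=\Pi_{\rm f}w$. By Step 2, Lemma 1 also applies to $\hat{\mathbf U}$: the matrix $\hat R=\hat U(\Pi\hat U)^\dagger$ has norm at most $1/(\gamma-\kappa)$, and $\hat R\Pi-I$ vanishes on $\hat{\mathbf U}$. Hence

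$$
\mathcal S(\hat{\mathbf U},b)-\mathcal S(\mathbf U,b)=\Pi_{\rm f}(\hat R\Pi-I)w=\Pi_{\rm f}(\hat R\Pi-I)(w-\hat Pw). \tag{6}
$$

Here $\|\hat R\Pi-I\|\le1+1/(\gamma-\kappa)$, and $\|w-\hat Pw\|\le\kappa\|b\|/\gamma$ by (5). This proves (3).

If $\kappa\le\gamma/(2\sqrt2)$, then $\gamma-\kappa\ge\gamma/2$. The right side of (3) is then at most $(2/\gamma^2+1/\gamma)\kappa\|b\|$, which proves (4). ∎

Step 1 is the estimate of [4, Lemma 2]. It uses the same orthogonal splitting, but applies it to a trajectory, so no factorization is needed. The main saving is (6), which is the quasi-optimality identity used in the proof of [6, Corollary 3.5]. It contains no difference of pseudoinverses and no difference of bases, so there is nothing to perturb or align.

### C. Sharper and data-dependent bounds

The proof of Theorem 1 is complete. For the following refinements only, we use a classical identity [10]: if a real square matrix satisfies $Q^2=Q$ and $Q\ne0,I$, then $\|I-Q\|=\|Q\|$. Xu and Zikatanov [11] used it in the same way to remove the term "$1+$" from quasi-optimality estimates.

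**Corollary 1.** *Keep the hypotheses of Theorem 1 other than the condition on $\kappa$. Let $s$ be either $\gamma$ or $\sigma_{\min}(\Pi\hat U)$, where $\hat U$ is an orthonormal basis of $\hat{\mathbf U}$. If $\kappa<s$, then*

$$
\|\mathcal S(\hat{\mathbf U},b)-\mathcal S(\mathbf U,b)\|\le\frac{\kappa}{s(s-\kappa)}\,\|b\|. \tag{7}
$$

*Proof.* In the first case, $\mathbf U$ has margin $s$ by Step 1. In the second, $\hat{\mathbf U}$ has margin $s$, since $\Pi\hat U$ has $mL+pT_{\rm ini}$ rows and at most $mL+n$ columns. Step 2 uses only the margin of one subspace, the distance $\kappa$, and the equality of dimensions. In either case, the other subspace therefore has margin $s-\kappa$, and (6) holds.

The two margins give $\|\hat R\|\,\|w\|\le\|b\|/(s(s-\kappa))$. By Lemma 1, $Q=\hat R\Pi$ is idempotent with range $\hat{\mathbf U}\ne\{0\}$, and it vanishes on $\ker\Pi\ne\{0\}$. Thus $\|\hat R\Pi-I\|=\|Q\|\le\|\hat R\|$, and (7) follows from (5) and (6). ∎

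With the second choice of $s$, the bound can be evaluated from $b$, the estimate and an upper bound on $\kappa$ that is smaller than $s$. It is a full-horizon counterpart of the one-step certificate in [4, Theorem 2].

## IV. Analytical Example

Take $n=m=p=T_{\rm ini}=T_{\rm f}=1$ and $(A,B,C,D)=(\cot\varphi,0,1,0)$ with $0<\varphi\le\pi/2$. This system is observable. It is not controllable, which Theorem 1 does not require. We have

$$
\Phi_1(x,u_0)=(u_0,x),\qquad \Phi_2(x,u_0,u_1)=(u_0,u_1,x,x\cot\varphi).
$$

Thus $\alpha=1/\sin\varphi$, and the choice $\beta=1$ gives $\gamma=\sin\varphi$. The behavior is $\mathbf U=\mathbb R^2\times\operatorname{span}\{(\sin\varphi,\cos\varphi)\}$.

Define $\hat{\mathbf U}$ by replacing $\varphi$ with $\varphi-\theta$, where $0<\theta<\varphi$. The principal angles are $0,0,\theta$, so $\kappa=\sin\theta<\gamma$. For $b=(0,0,1)$, the prediction error is

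$$
\cot(\varphi-\theta)-\cot\varphi=\frac{\kappa}{\gamma\sin(\varphi-\theta)} .
$$

As $\theta\to0$, the error divided by $\kappa$ tends to $1/\gamma^2$. The first-order constant in (7), with $s=\gamma$, therefore cannot be lowered in general. As $\theta\to\varphi$, we have $\kappa\to\gamma$ and the error is unbounded. Hence no bound of the form $c(\gamma)\kappa\|b\|$ holds on the whole range $\kappa<\gamma$, and no bound continuous in $\kappa$ extends beyond that range for all systems.

## V. Conclusion

The sensitivity bound of Jin and Coulson follows from three observations. Observability lets the known part of a trajectory control its norm. This property passes to a nearby subspace of the same dimension. Finally, the estimated predictor errs only on the component of the true trajectory orthogonal to the estimate. Like the original theorem, the argument assumes an exact initial trajectory of length at least $n$, and it applies whenever the chordal distance is below $\gamma$.
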